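# Exact and Efficient Semiparametric Testing with Highly Persistent Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the semiparametric power envelope in the bivariate predictive regression when both the innovation density and the persistence of the predictor are unknown, and we attain it with a test that is valid in finite samples. The test has level $\alpha$ at every sample size, for every autoregressive root in $(-1,1]$ and every i.i.d. innovation law, without moment or smoothness conditions. It is optimal against local-to-unity alternatives simultaneously at all densities considered by Werker and Zhou (2022). The envelope is that of their limit experiment with one additional nuisance parameter, a drift in the predictor. We also attain the envelope without drift, with asymptotic level holding uniformly over the root and over uniformly integrable classes of laws. The two envelopes can differ: under explicit conditions, every test attaining the larger one has size tending to one.

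**Keywords:** predictive regression, limit experiment, power envelope, permutation test, least favorable distribution.

## 1 Introduction

Optimal inference in regressions on a nearly integrated predictor was first developed for Gaussian innovations; see Campbell and Yogo (2006), Jansson and Moreira (2006), and Elliott, Müller and Watson (2015). Werker and Zhou (2022), henceforth WZ, showed that more power is available when the innovations are i.i.d. with an unknown density. Their Theorem 3.3 gives the likelihood ratio of a maximal invariant in the limit experiment. This bounds the power of invariant tests when the persistence parameter is known.

Three questions remain after that theorem. The first is whether the bound can be attained, for which WZ give only an informal argument (their Remark 3.1). The second is what the sharp bound is when persistence is unknown, a case they handle by a numerical approximation. The third is how much power is available to a test that controls size over the entire null hypothesis, rather than asymptotically at each fixed density. This paper answers all three.

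Our contribution has three parts. First, we derive two upper bounds, $\Pi_0$ and $\Pi_{\mathbb R}$, on weighted average power with unknown persistence (Theorem 3.1). They apply to all tests in a local maximin sense, and hence to invariant tests in the usual sense. The bound $\Pi_0$ concerns locally valid tests and reduces to the WZ envelope when persistence is known. The bound $\Pi_{\mathbb R}$ concerns tests that control size over the entire null hypothesis.

Second, and this is the main result, we attain both bounds (Theorem 4.1 and Corollary 4.1). A single sequence of tests attains $\Pi_{\mathbb R}$ at every density with finite variance and Fisher information. It has level $\alpha$ in finite samples under *all* i.i.d. innovation laws. For each candidate root it is a permutation test, but its conditional level varies with the sum of the residuals, in the way prescribed by the limit experiment. The main difficulty is to show that this varying level averages to at most $\alpha$ under an arbitrary law, without any loss of limiting power.

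Third, we compare the bounds (Section 5). We give conditions under which the WZ envelope is compatible with finite-sample validity, and conditions under which it is not. The gain over the Gaussian envelope survives both unknown persistence and finite-sample validity.

Semiparametric envelopes for unit root problems are due to Jansson (2008) and Zhou, van den Akker and Werker (2019). Zhou (2023) attains such envelopes in cointegration models by density estimation, with asymptotic validity. Hallin, Werker and Zhou (2026) combine distribution-freeness with efficiency in locally asymptotically normal models, at a specified value of the finite-dimensional parameter. Finite-sample tests of predictability were given by Campbell and Dufour (1997) and Gungor and Luger (2017). We know of no earlier test in the present model that is valid in finite samples and attains a semiparametric envelope.

Several of our tools are borrowed. The drift enters through the contamination argument of Bahadur and Savage (1956). Romano and Wolf (2000) reconcile finite-sample validity with efficiency for a bounded mean, and Romano (2004) shows the role of uniform integrability. Requiring rejection at every value of a nuisance parameter follows Berger and Boos (1994) and Dufour (2006). The duality behind least favorable measures goes back to Krafft and Witting (1967).

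Section 2 sets out the model. Section 3 derives the bounds, Section 4 attains them, and Section 5 compares them. Section 6 concludes. The proofs are in the appendices.

## 2 Model

We observe, for $t=1,\dots,T$,
$$y_t=\beta x_{t-1}+\varepsilon^y_t,\qquad x_t=\gamma x_{t-1}+\varepsilon^x_t,\qquad x_0=0,$$
where the $\varepsilon_t=(\varepsilon_t^y,\varepsilon_t^x)'$ are i.i.d. with law $P$. An intercept in the first equation is absorbed in $\varepsilon^y_t$. We test $\beta=0$ at level $\alpha\in(0,1)$, and tests take values in $[0,1]$. Power is evaluated at the densities of WZ.

**Assumption 1.** The density $f$ is positive and weakly differentiable on $\mathbb R^2$. Under $f$, $\mathrm E\varepsilon^x=0$, and $\varepsilon$ has a finite positive definite covariance matrix with diagonal $(\sigma_y^2,\sigma_x^2)$. The score $\ell_f=-(\sigma_y\partial_yf,\sigma_x\partial_xf)'/f$ has finite information $J_f=\mathrm E\,\ell_f\ell_f'$.

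Let $\mathfrak F$ be the set of these densities. We denote the entries of an information matrix $J$ by $J_{yy},J_{yx},J_{xx}$.

Fix a nonempty closed set $\mathcal C\subset(-\infty,0]$ and put $\Gamma_T=(1+\mathcal C/T)\cap(-1,1]$. The leading case is $\mathcal C=(-\infty,0]$, for which $\Gamma_T=(-1,1]$. A singleton $\mathcal C$ represents known persistence. For a class $\mathcal P$ of laws, define
$$\operatorname{size}_T(\varphi_T;\mathcal P)=\sup_{\gamma\in\Gamma_T,\,P\in\mathcal P}\mathrm E_{\beta=0,\gamma,P}\,\varphi_T .$$
We call $\mathcal P$ *uniformly integrable* if $\varepsilon^x$ has mean zero and variance $\sigma_x^2\in(0,\infty)$ under each $P\in\mathcal P$, and $(\varepsilon^x/\sigma_x)^2$ is uniformly integrable over $\mathcal P$. Each single $f\in\mathfrak F$ forms such a class.

### 2.1 Local perturbations

Fix $f\in\mathfrak F$. As in WZ, let $h=(h_k)_{k\ge1}$ be an orthonormal basis of the functions in $L^2(f)$ that are orthogonal to $1$ and $\varepsilon^x$. Each $h_k$ is bounded and $C^2$ with bounded derivatives. For $\theta=(b,c)'$ and a finitely supported sequence $\eta$, let $\mathrm P_{b,c,\eta}$ be the law of the data when
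$$\beta=\frac bT\frac{\sigma_y}{\sigma_x},\qquad\gamma=1+\frac cT,\qquad \varepsilon_t\sim f\cdot(1+T^{-1/2}\eta'h).$$
Write $\mathrm P_0=\mathrm P_{0,0,0}$. A sequence of tests is *locally valid* at $f$ if $\limsup_T\mathrm E_{0,c,\eta}\varphi_T\le\alpha$ for all $c\in\mathcal C$ and all $\eta$.

Fix a probability measure $\Lambda_1$ on $(\mathbb R\setminus\{0\})\times\mathcal C$. Weighted average power is
$$\mathrm{WAP}_T(\eta)=\int\mathrm E_{b,c,\eta}\,\varphi_T\,d\Lambda_1(b,c).$$
This covers point alternatives as well as one- and two-sided problems.

### 2.2 Partial sums and likelihood ratios

Let $\iota=(0,1)'$ and $J_h=\mathrm E\,h\ell_f'$. Then $\ell_f=\iota\varepsilon^x/\sigma_x+J_h'h$ in $L^2(f)$, so $J_h'J_h=J_f-\iota\iota'$. Hence $J_f$ belongs to
$$\mathcal J=\{J=J':\ J-\iota\iota'\succeq0,\ J_{yy}>0\},$$
a set of positive definite matrices.

Let $A_T$ and $V_T$ be the sample mean and variance of $x_{t-1}/(\sigma_x\sqrt T)$, $t\le T$. Put $R_T=x_T/(\sigma_x\sqrt T)$ and
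$$U_T=\frac1{\sqrt T}\sum_t\Big(\frac{x_{t-1}}{\sigma_x\sqrt T}-A_T\Big)\ell_f(y_t,\Delta x_t),\qquad Y_T=\frac1{\sqrt T}\sum_th(y_t,\Delta x_t).$$
Let $S_T=(U_T,V_T,A_T,R_T)\in\mathbb R^5$. For $S=(U,V,A,R)$ define
$$L_J(b,c,m;S)=\theta'U-\tfrac12\theta'J\theta\,V+(cA+m)R-\tfrac12(cA+m)^2.\tag{1}$$

We use Proposition 3.1 of WZ in the following rearranged form. Under $\mathrm P_0$,
$$\log\frac{d\mathrm P_{b,c,\eta}}{d\mathrm P_0}=L_{J_f}(b,c,0;S_T)+(\eta+A_TJ_h\theta)'Y_T-\tfrac12|\eta+A_TJ_h\theta|^2+o_P(1).\tag{2}$$
Moreover, $(S_T,Y_T,J_h'Y_T)\Rightarrow(S,Y,J_h'Y)$. Here $S$ has the law $\mathbb P_0^{J_f}$ described next, and $Y$ is an independent sequence of i.i.d. standard normals.

## 3 Eliminating the nuisance parameters $f$ and $\gamma$ in the limit

### 3.1 A structural representation with drift

For $J\in\mathcal J$, let $(Z^x,Z^\ell)$ be a Brownian motion in $\mathbb R\times\mathbb R^2$ with covariance $\Sigma_J=\begin{pmatrix}1&\iota'\\ \iota&J\end{pmatrix}$. Let $dW=(cW+m)\,ds+dZ^x$ with $W(0)=0$. With integrals taken over $[0,1]$, put
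$$A=\int W,\quad V=\int(W-A)^2,\quad R=W(1),\quad U=\int W\,dZ^\ell-AZ^\ell(1)+VJ\theta .$$
Denote the law of $S=(U,V,A,R)$ by $\mathbb P^J_{b,c,m}$, and write $\mathbb P_0^J=\mathbb P^J_{0,0,0}$. We omit $J$ when it is clear.

Put $K=J-\iota\iota'$ and $I=(R^2-1)/2-AR$. By Itô's formula,
$$U\mid W\ \sim\ \mathcal N(\iota I+VK\theta,\ VK).\tag{3}$$
Together with Girsanov's theorem for $W$, this gives $d\mathbb P_{b,c,m}/d\mathbb P_0=\exp L_J(b,c,m;S)$. At $m=0$ this is the likelihood ratio of the maximal invariant in WZ.

### 3.2 Least favorable measures

Let $\mathbb D$ be either $\{0\}$ or $\mathbb R$. A Borel test $\varphi(S)$ is *$\mathbb D$-valid* if $\mathbb E_{0,c,m}\varphi\le\alpha$ for all $(c,m)\in\mathcal C\times\mathbb D$. Define
$$\Pi_{\mathbb D}(J)=\sup\Big\{\int\mathbb E^J_{b,c,0}\,\varphi\,d\Lambda_1:\ \varphi\text{ is $\mathbb D$-valid}\Big\},$$
and write $\Pi_0$ for $\Pi_{\{0\}}$. For singleton $\mathcal C$ and a point mass $\Lambda_1$, $\Pi_0$ is the WZ envelope.

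Since $J$ will be estimated, we need some stability in $J$.

**Definition 1.** A family $(\varphi_J)_{J\in\mathcal J}$ is *$\mathbb D$-regular* if each $\varphi_J$ is $\mathbb D$-valid in the experiment indexed by $J$ and, for each $J$,
$$\mathbb E_0^J\sup_{|s-S|<\epsilon}|\varphi_{\tilde J}(s)-\varphi_J(S)|\to0\qquad\text{as }(\tilde J,\epsilon)\to(J,0).$$

For a finite measure $\Lambda$ on $\mathcal C\times\mathbb D$, let
$$p_1=\int e^{L_J(b,c,0)}d\Lambda_1,\qquad p_\Lambda=\int e^{L_J(0,c,m)}d\Lambda .$$

**Proposition 3.1.** *For each $J\in\mathcal J$ there is a finite measure $\Lambda_J$ such that $\varphi_J^*=1\{V>0,\ p_1>p_{\Lambda_J}\}$ is $\mathbb D$-valid and attains $\Pi_{\mathbb D}(J)$. It is the only such test up to null sets, and the family $(\varphi_J^*)$ is $\mathbb D$-regular.*

### 3.3 Upper bounds on power

**Theorem 3.1.** *Fix $f\in\mathfrak F$ and any sequence of tests $\varphi_T$.*

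*(i) If $\limsup_T\operatorname{size}_T(\varphi_T;\mathfrak F)\le\alpha$, then $\inf_\eta\liminf_T\mathrm{WAP}_T(\eta)\le\Pi_{\mathbb R}(J_f)$.*

*(ii) If $\varphi_T$ is locally valid at $f$, then $\inf_\eta\liminf_T\mathrm{WAP}_T(\eta)\le\Pi_0(J_f)$.*

*Both statements hold along every subsequence. In particular, if $\mathrm{WAP}_T(\eta)-\mathrm{WAP}_T(0)\to0$ for all $\eta$, as for asymptotically invariant tests, then $\limsup_T\mathrm{WAP}_T(0)$ obeys the same bounds.*

Part (i) involves a drift even though every density in $\mathfrak F$ satisfies $\mathrm E\varepsilon^x=0$. The reason is that a mean of order $T^{-1/2}$ can be offset by outliers too rare to appear in the sample.

## 4 Attaining the bounds

Fix a $\mathbb D$-regular family $(\varphi_J)$. Put $n=\lfloor\sqrt T\rfloor$ and $N=T-n$. We assume $N\ge2$ and $\Gamma_T\neq\emptyset$.

### 4.1 Estimating the score

The first $n$ pairs $(y_t,\Delta x_t)$ form a *pilot sample*. From it we estimate the score by penalized score matching, in the spirit of Cox (1985) and Hyvärinen (2005).

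Let $\omega=(\omega_j)_{j\ge1}$ enumerate the functions $\cos(u'e)$ and $\sin(u'e)$, $u\in\mathbb Q^2$. Rescale them so that $\omega_j$ and its partial derivatives of order at most two are bounded by $2^{-j}$. Let $\mathrm E_n$ denote the pilot average, and let $\hat\sigma_y^2,\hat\sigma_x^2$ be the pilot variances plus $1/n$. For $i\in\{y,x\}$, set
$$\hat\ell_i(e)=\hat\sigma_i\big\langle(\mathrm E_n\,\omega\omega'+n^{-1/5}\mathrm{Id})^{-1}\mathrm E_n\partial_i\omega,\ \omega(e)\big\rangle_{\ell_2}.$$
To obtain $\hat J$, round the entries of $\mathrm E_n(\hat\ell-\iota\Delta x/\hat\sigma_x)(\hat\ell-\iota\Delta x/\hat\sigma_x)'$ down to multiples of $1/n$, and add $\iota\iota'+3\,\mathrm{Id}/n$. Then $\hat J$ takes countably many values, all in $\mathcal J$.

**Lemma 4.1.** *Under $\mathrm P_0$, $\hat\sigma_x\to\sigma_x$, $\hat J\to J_f$ and $\int|\hat\ell-\ell_f|^2f\to0$ in probability. The supremum norms of $\hat\ell$ and its first two derivatives are $O_P(T^{1/10})$.*

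### 4.2 Conditional size in the limit experiment

Take $z\in\mathbb R$, $B=(B^x,B^\ell)\in L^2([0,1];\mathbb R\times\mathbb R^2)$ and $G\in\mathbb R^2$. Let $W$ solve $W(s)=B^x(s)+zs+c\int_0^sW$. Define $\Psi_{c,J}(z,B,G)=(U,V,A,R)$ by
$$A=\int W,\quad V=\int(W-A)^2,\quad R=z+cA,\quad U=G-\int(z+cW)B^\ell+cVJ\iota .$$
For $c\le0$, the solution operator $X\mapsto X+c\int_0^se^{c(s-u)}X(u)\,du$ has norm at most $2$ on $L^2$ and on $L^\infty$.

Let $\mathsf B(s)=Z(s)-sZ(1)$ be the bridge of $Z=(Z^x,Z^\ell)$, and let
$$\mathsf G=\int Z^xdZ^\ell-Z^x(1)\int s\,dZ^\ell-Z^\ell(1)\int\mathsf B^x .$$
This is the limit of the left Riemann sums for $\int\mathsf B^xd\mathsf B^\ell$, so $(\mathsf B,\mathsf G)$ is independent of $Z(1)$. Integration by parts shows that, under $\mathbb P_{0,c,m}$,
$$S=\Psi_{c,J}(m+Z^x(1),\mathsf B,\mathsf G).$$
Hence, with $\xi$ standard normal, the function $g_{c,J}(z)=\mathbb E\,\varphi_J(\Psi_{c,J}(z,\mathsf B,\mathsf G))$ satisfies
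$$\mathbb E\,g_{c,J}(m+\xi)\le\alpha\qquad\text{for all }(c,m)\in\mathcal C\times\mathbb D.\tag{4}$$

### 4.3 Assembling the test

Fix $\gamma\in\Gamma_T$ and put $c=T(\gamma-1)$. Form the residuals
$$e_t=(y_{n+t},\ x_{n+t}-\gamma x_{n+t-1})',\qquad t=1,\dots,N.$$
Bars denote averages over $t$, and $|\cdot|$ is the Euclidean or Frobenius norm. Define
$$v(e)=(v^x,v^\ell)=\big(e^x/\hat\sigma_x,\ \hat\ell(e)\big),\qquad d(e)=\hat\sigma_x\partial_x\hat\ell(e),\qquad q=\big(v,\ vv'-\Sigma_{\hat J},\ d-\hat J\iota\big).$$
Write $v_t=v(e_t)$, and likewise $d_t$ and $q_t$. The following quantities measure how far the residuals are from the conditions of the limit experiment:
$$M^2=1+\max_t(|v_t|^2+|d_t|^2),\qquad\rho=\Big(\frac{(1+\operatorname{tr}\Sigma_{\hat J})M^2}{N}\Big)^{1/4},$$
$$r=|\bar q|+\rho,\qquad\delta=\frac1{\max\{8,\log(\alpha/r)\}}.$$

With $\tilde v_t=v_t-\bar v$, put
$$\hat z=\sqrt N\,\bar v^x,\qquad B(s)=\frac1{\sqrt N}\sum_{t\le Ns}\tilde v_t,\qquad G=\frac1N\sum_{j<t}\tilde v^x_j\tilde v^\ell_t,\qquad\hat S=\Psi_{c,\hat J}(\hat z,B,G).$$
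Roots far from the truth are discarded by the statistic of Kwiatkowski et al. (1992),
$$H=\sum_tB^x(t/N)^2\Big/\sum_t(\tilde v^x_t)^2\qquad(0/0=0).$$

Let $\varphi^\delta(s)=\inf_{\tilde s}\{\varphi_{\hat J}(\tilde s)+|s-\tilde s|/\delta\}$. This function is $1/\delta$-Lipschitz, and $0\le\varphi^\delta\le\varphi_{\hat J}$. Let $(B^\pi,G^\pi)$ be computed from the residuals permuted by $\pi$, and set
$$a=\frac1{N!}\sum_\pi\varphi^\delta\big(\Psi_{c,\hat J}(\hat z,B^\pi,G^\pi)\big),\qquad\bar g=\frac1{2\rho}\int_{-\rho}^{\rho}g_{c,\hat J}(\hat z+u)\,du .$$
Our test is $\varphi_T=\inf_{\gamma\in\Gamma_T}\varphi_{T,\gamma}$, where
$$\varphi_{T,\gamma}=\begin{cases}1,&H\ge1/(\alpha\delta),\\[2pt]\varphi^\delta(\hat S)\,\min\Big\{1,\dfrac{(1-8\delta)\bar g+\alpha\delta}{a}\Big\},&\text{otherwise.}\end{cases}\tag{5}$$
The minimum is $1$ when $a=0$. Since $\varphi_{T,\gamma}$ is jointly Borel in $\gamma$ and the data, $\varphi_T$ is universally measurable.

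**Theorem 4.1.** *Let $(\varphi_J)$ be $\mathbb D$-regular.*

*(i) If $\mathbb D=\mathbb R$, then $\operatorname{size}_T(\varphi_T;\mathcal P)\le\alpha$ for every $T$, where $\mathcal P$ is the class of all laws on $\mathbb R^2$.*

*(ii) If $\mathbb D=\{0\}$, then $\limsup_T\operatorname{size}_T(\varphi_T;\mathcal P)\le\alpha$ for every uniformly integrable class $\mathcal P$.*

*(iii) In both cases, for every $f\in\mathfrak F$ and all $b,c,\eta$,*
$$\mathrm E_{b,c,\eta}\,\varphi_T\to\mathbb E^{J_f}_{b,c,0}\,\varphi_{J_f}.$$

Applying the theorem to the family of Proposition 3.1 gives the following.

**Corollary 4.1.** *Both bounds of Theorem 3.1 are attained simultaneously at all $f\in\mathfrak F$ and all $\eta$. One sequence of tests has level $\alpha$ at every $T$, for all $\gamma\in\Gamma_T$ and all i.i.d. laws, and satisfies $\mathrm{WAP}_T(\eta)\to\Pi_{\mathbb R}(J_f)$. Another has the uniform asymptotic level in (ii) and satisfies $\mathrm{WAP}_T(\eta)\to\Pi_0(J_f)$.*

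*Remark 4.1.* For singleton $\mathcal C$, the second statement proves the attainability anticipated in Remark 3.1 of WZ. Part (i) allows $\mathrm E\varepsilon^x\ne0$, so it also covers an arbitrary intercept in the equation for $x_t$.

## 5 Comparing the envelopes

Clearly $\Pi_{\mathbb R}\le\Pi_0$. Both equality and strict inequality occur.

**Proposition 5.1.** *Fix $f\in\mathfrak F$ and put $J=J_f$.*

*(i) Let $\mathcal C=(-\infty,0]$ and $J_{yx}\ne0$. Suppose the support of $\Lambda_1$ contains $\{(b,c):bJ_{yx}<0,\ c\le0\}$. Then $\Pi_{\mathbb R}(J)<\Pi_0(J)$. Moreover, every sequence of tests that is locally valid at $f$ and has $\liminf_T\mathrm{WAP}_T(\eta)\ge\Pi_0(J)$ for all $\eta$ satisfies*
$$\operatorname{size}_T(\varphi_T;\mathfrak F)\to1 .$$

*(ii) Let $\mathcal C=\{c\}$ and $\alpha<1/2$, and let $\Lambda_1$ be the point mass at $(b,c)$ with $b>0$. Then $\Pi_{\mathbb R}(J)=\Pi_0(J)$ whenever $\Pi_0(J)\ge1-\alpha$. For all sufficiently small $b$, $\Pi_{\mathbb R}(J)<\Pi_0(J)$.*

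For Gaussian $f$ and a two-sided $\Lambda_1$ of full support, part (i) applies whenever the innovations are correlated.

Next, let $J_0$ be the inverse of the correlation matrix of $f$. It is the information of the Gaussian density with that correlation, so $\Pi_{\mathbb D}(J_0)$ is the Gaussian envelope.

**Proposition 5.2.** *For both choices of $\mathbb D$, $\Pi_{\mathbb D}(J_f)\ge\Pi_{\mathbb D}(J_0)$. The inequality is strict if no nonzero linear combination of the components of $\ell_f$ is an affine function.*

The condition holds, for instance, for bivariate Student densities with more than two degrees of freedom.

## 6 Conclusion

Controlling size over the entire null hypothesis has the same asymptotic cost as adding an unknown drift to the predictor. Nothing further is lost by requiring validity in finite samples and under all i.i.d. laws. Under uniform integrability, the WZ envelope and its extension to unknown persistence are attainable.

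The size statements cover all roots in $(-1,1]$. The power statements, like the WZ envelope, concern local-to-unity alternatives, and we claim no power for a stationary predictor. The tuning in (5) was chosen for the proofs, and $\delta$ decreases only logarithmically. We have not studied the numerical performance of the test.

## A Auxiliaries

**Lemma A.1.** *Fix $f\in\mathfrak F$, a sequence of tests, and a subsequence. There are a further subsequence, along which all $\mathrm E_{b,c,\eta}\varphi_T$ converge, and a test $\varphi(S)$ with the following properties. For $c\in\mathcal C$ and $m\in\mathbb R$, with limits taken along that subsequence:*

*(a) $\mathbb E_{0,c,0}\varphi\le\sup_\eta\lim\mathrm E_{0,c,\eta}\varphi_T$;*

*(b) $\mathbb E_{0,c,m}\varphi\le\limsup\operatorname{size}_T(\varphi_T;\mathfrak F)$;*

*(c) $\int\mathbb E_{b,c,0}\varphi\,d\Lambda_1\ge\inf_\eta\lim\mathrm{WAP}_T(\eta)$.*

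*Proof.* By tightness, $(\varphi_T,S_T,Y_T,J_h'Y_T)\Rightarrow(\varphi_\infty,S,Y,J_h'Y)$ under $\mathrm P_0$ along a further subsequence. Put $\psi(S,Y)=\mathbb E[\varphi_\infty\mid S,Y]$. Let $\nu$ be the law of $Y$, and for $\eta\in\ell_2$ define
$$\varpi(b,c,m,\eta)=\mathbb E_{b,c,m}\int\psi(S,y+\eta+AJ_h\theta)\,\nu(dy).$$
This function is $1$-Lipschitz in $\eta$, by the total variation bound for Gaussian shifts. By (2) and Le Cam's third lemma, for finitely supported $\eta$,
$$\mathrm E_{b,c,\eta}\varphi_T\to\varpi(b,c,0,\eta).\tag{6}$$

*Producing a drift.* Let $u_T$ be $T^{1/8}\tanh(T^{-1/8}\varepsilon^x/\sigma_x)$ minus its mean under $f$, and put
$$f_T=f\cdot\big(1+T^{-1/2}(\eta'h+mu_T)\big).$$
For large $T$, $f_T$ satisfies Assumption 1 except for the restriction on the mean.

Under $\mathrm P_{0,c,0}$ the pairs $(y_t,x_t-\gamma x_{t-1})$ are i.i.d. with density $f$. Also $u_T\to\varepsilon^x/\sigma_x$ in $L^2(f)$, and this limit is orthogonal to $h$. The usual i.i.d. expansion therefore shows that the log-likelihood ratio of the null model $(c,f_T)$ against $\mathrm P_{0,c,\eta}$ is
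$$m(R_T-cA_T)-m^2/2+o_P(1).$$
By mutual contiguity, this also holds under $\mathrm P_0$. The leading terms equal $L_J(0,c,m;S_T)-L_J(0,c,0;S_T)$. So the rejection probability under $(c,f_T)$ tends to $\varpi(0,c,m,\eta)$.

Now mix $f_T$ with a normal density. Give the normal component weight $T^{-2}$, and choose its mean so that the mixture has $\mathrm E\varepsilon^x=0$. The mixture lies in $\mathfrak F$, because Fisher information is convex. The rejection probability changes by at most $1/T$. Thus $\varpi(0,c,m,\eta)\le\limsup\operatorname{size}_T(\varphi_T;\mathfrak F)$. By continuity, this holds for all $\eta\in\ell_2$.

*Removing $\eta$.* We use the Hunt–Stein averaging argument. Let $u\sim\mathcal N(0,\tau^2\mathrm{Id}_2)$ and $\psi_\tau(S)=\mathbb E_u\int\psi(S,y+J_hu)\,\nu(dy)$. Comparing the laws of $u$ and $u+A\theta$ gives, as $\tau\to\infty$,
$$|\mathbb E_u\varpi(b,c,m,J_hu)-\mathbb E_{b,c,m}\psi_\tau|\le\mathbb E_{b,c,m}\min\{1,|A\theta|/\tau\}\to0 .$$
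Let $\varphi$ be a weak-$*$ limit of $\psi_\tau$ in $L^\infty(\mathbb P_0)$ along a sequence $\tau\to\infty$. Then $\mathbb E_{b,c,m}\varphi=\lim\mathbb E_u\varpi(b,c,m,J_hu)$ for all $(b,c,m)$. Statements (a)–(c) follow from continuity in $\eta$ and dominated convergence. ∎

The next lemma is a deterministic statement about the residuals at one value of $\gamma$.

**Lemma A.2.** *There is a universal constant $C$ with the following property. If $r<\alpha e^{-8}$ and $|c|,|\hat z|,\operatorname{tr}\Sigma_{\hat J}\le\delta^{-3}$, then*
$$a\le\bar g+C\delta^{-C}r^{1/24}.$$

*Proof.* Write $\lesssim$ for inequality up to a factor $C\delta^{-C}$, and $\|\cdot\|$ for the $L^2[0,1]$ norm. Put $\tilde\Sigma=N^{-1}\sum_i\tilde v_i\tilde v_i'$. By the definition of $r$,
$$|\tilde\Sigma-\Sigma_{\hat J}|\le2r,\qquad\max_i|\tilde v_i|\le r\sqrt N,\qquad N^{-1/2}\le r .$$

Following Hájek's coupling device, generate a uniform permutation $\pi$ by sorting i.i.d. uniforms $\tau_i$. Divide $[0,1]$ into $p=\lceil r^{-1/6}\rceil$ equal intervals $I_j$, and let
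$$X_j=N^{-1/2}\sum_i\tilde v_i\,\big(1\{\tau_i\in I_j\}-1/p\big).$$
Let $\mathsf X_j$ be the increment over $I_j$ of the bridge $\mathsf B$ with covariance $\Sigma_{\hat J}$. For $X\in(\mathbb R^3)^p$ define
$$B_p[X](s)=\sum_{j\le ps}X_j,\qquad G_p[X]=\sum_{j<l}X_j^xX_l^\ell+\tfrac12\sum_jX_j^xX_j^\ell-\tfrac12\iota .$$

*Step 1: discretization.* The vector $B_p[X](s)$ is the partial sum of the permuted $\tilde v_i/\sqrt N$ up to a binomial index. This index is independent of $\pi$, and its expected distance from $\lfloor Ns\rfloor$ is at most $N/p+\sqrt N+1$. A sum of $j$ of the $\tilde v_i$, drawn without replacement, has second moment at most $j\operatorname{tr}\tilde\Sigma$. Hence
$$\mathbb E\|B^\pi-B_p[X]\|^2\lesssim1/p+r .$$

Let $\Delta(u,u')=\frac12\operatorname{sign}(u'-u)$ if $u$ and $u'$ lie in the same interval, and $0$ otherwise. Then
$$G^\pi-G_p[X]=\frac1N\sum_{i\ne j}\tilde v_i^x\tilde v_j^\ell\,\Delta(\tau_i,\tau_j)+\tfrac12(\iota-\tilde\Sigma^{\ell x}).$$
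The kernel is antisymmetric, with $\mathbb E\Delta^2=1/(4p)$. Its Hoeffding decomposition is $\Delta_1(u)-\Delta_1(u')+\Delta_2(u,u')$. The two linear parts cancel in the sum, because $\sum_i\tilde v_i=0$. The degenerate part has second moment at most $(\operatorname{tr}\tilde\Sigma)^2/(2p)$. Hence
$$\mathbb E|G^\pi-G_p[X]|^2\lesssim1/p+r^2 .$$

On the Gaussian side, $G_p[\mathsf X]+\iota/2$ is a trapezoidal sum for $\mathsf G+\iota/2$. Expanding $\mathsf B=Z-sZ(1)$ and applying the Itô isometry gives
$$\mathbb E\|\mathsf B-B_p[\mathsf X]\|^2+\mathbb E|\mathsf G-G_p[\mathsf X]|^2\lesssim1/p .$$

*Step 2: normal approximation.* The vector $X$ is a sum of independent centered vectors in $\mathbb R^{3p}$. Each has norm at most $r$, and their total second moment is at most $\operatorname{tr}\tilde\Sigma$. The covariance of $X$ is that of $\mathsf X$ with $\tilde\Sigma$ in place of $\Sigma_{\hat J}$.

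Convolve a $1$-Lipschitz function with $\mathcal N(0,\sigma^2\mathrm{Id})$. The function changes by at most $\sigma\sqrt{3p}$, and its third directional derivatives become at most $C\sigma^{-2}$. Lindeberg's replacement method then bounds the Wasserstein distance from $X$ to the matching normal law by $\lesssim\sigma\sqrt p+r/\sigma^2$. Take $\sigma=r^{1/3}$.

Replacing $\tilde\Sigma$ by $\Sigma_{\hat J}$ costs $\lesssim r^{1/2}$, since the matrix square root is $\frac12$-Hölder on positive semidefinite matrices. We may therefore couple $X$ and $\mathsf X$ so that
$$\mathbb E|X-\mathsf X|\lesssim\sqrt p\,r^{1/3}.$$

*Step 3: conclusion.* We have
$$\|B_p[X]-B_p[\mathsf X]\|\le\sqrt p\,|X-\mathsf X|,\qquad|G_p[X]-G_p[\mathsf X]|\le p(|X|+|\mathsf X|)|X-\mathsf X| .$$
Put $\Omega=1+|X|+|\mathsf X|+\|B^\pi\|+\|\mathsf B\|$, so that $\mathbb E\Omega^2\lesssim1$. The map $\Psi$ is quadratic in $(z,B)$ with coefficients $\lesssim1$, and is additive in $G$. Consequently, for $|u|\le\rho\le r$,
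$$|\Psi_{c,\hat J}(\hat z,B^\pi,G^\pi)-\Psi_{c,\hat J}(\hat z+u,\mathsf B,\mathsf G)|\lesssim\Omega^2\mathcal E .$$
Here $\mathcal E$ is the sum of $r$, $p|X-\mathsf X|$ and the four discretization errors of Step 1. It satisfies
$$\mathbb E\mathcal E\lesssim p^{-1/2}+r^{1/2}+p^{3/2}r^{1/3}\lesssim r^{1/12}.$$
Therefore $\mathbb E\min\{1,\Omega^2\mathcal E\}\le(\mathbb E\Omega^2\,\mathbb E\mathcal E)^{1/2}\lesssim r^{1/24}$.

Since $\varphi^\delta$ is $1/\delta$-Lipschitz and $0\le\varphi^\delta\le\varphi_{\hat J}\le1$, we obtain $a\le g_{c,\hat J}(\hat z+u)+C\delta^{-C}r^{1/24}$. Averaging over $u$ completes the proof. ∎

**Lemma A.3.** *Fix $f\in\mathfrak F$ and let $\hat\Gamma=\{\gamma\in\Gamma_T:H<1/(\alpha\delta)\}$. Under $\mathrm P_0$, with probability tending to one, $\hat\Gamma$ is nonempty and all its elements satisfy the hypotheses of Lemma A.2. Moreover,*
$$\sup_{\hat\Gamma}\delta=o_P(1),\qquad\sup_{\hat\Gamma}|\hat S-S_T|=o_P(1).$$

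*Proof.* All stochastic orders below are uniform in $\gamma$ over the set under consideration. Put
$$c'=cN/T,\qquad w_t=x_{n+t-1}/(\hat\sigma_x\sqrt N),\qquad w(s)=w_{\lfloor Ns\rfloor+1}.$$
Let $\bar w$ and $V_w$ be the mean and variance of $w_1,\dots,w_N$. The process $w$ converges weakly to Brownian motion, $w_1=O_P(T^{-1/4})$, and
$$e_t=\varepsilon_{n+t}-\iota\,\hat\sigma_xc'w_t/\sqrt N.\tag{7}$$

*Step 1: localization.* By (7), $B^x(t/N)$ equals its value at $\gamma=1$ minus $c'N^{-1}\sum_{j\le t}(w_j-\bar w)$. As a process in $t/N$, the factor multiplying $c'$ has an $L^2$ norm whose weak limit is almost surely positive. Since $|c'|\le2N$, we also have
$$N^{-1}\sum_t(\tilde v_t^x)^2=O_P(1+c'^2/N)=O_P(1+|c'|).$$
It follows that $|c|\le O_P(1)(1+H)$ on all of $\Gamma_T$. Hence $|c|\le O_P(1)/\delta$ on $\hat\Gamma$.

Since $r\ge N^{-1/4}$, we have $1/\delta\le8+\log T$. We may thus restrict attention to $|c|\le\log^2T$.

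*Step 2: the discrepancy $r$.* By (7) and Lemma 4.1, $v_t$ and $d_t$ differ from their values at $\gamma=1$ by $O_P(T^{-1/3})$, uniformly in $t$.

At $\gamma=1$, condition on the pilot. The average $\bar q$ is within $o_P(1)$ of $\int qf$. This follows from the law of large numbers for $\varepsilon^x$ and $(\varepsilon^x)^2$, and from Chebyshev's inequality for the other entries. Integration by parts gives $\int d(e)f(e)\,de=(\hat\sigma_x/\sigma_x)\int\hat\ell\,\ell_f'\iota\,f$. Lemma 4.1 then yields $\int qf=o_P(1)$. Finite variance gives $M^2=o_P(N)$. Hence $r=o_P(1)$ and $\delta=o_P(1)$.

Next, $\hat z=w_{N+1}-w_1-c'\bar w=O_P(1+|c|)$. So, with probability tending to one, $|c|$, $|\hat z|$ and $\operatorname{tr}\Sigma_{\hat J}$ are at most $\delta^{-2}$ on $\hat\Gamma$. For any fixed $c\in\mathcal C$ we have $H=O_P(1)$, so $\hat\Gamma$ is nonempty with probability tending to one.

*Step 3: the statistic.* We have $w_{t+1}-w_t=v_t^x/\sqrt N+c'w_t/N$. Thus $w$ solves the equation defining $W$ in $\Psi_{c,\hat J}(\hat z,B,G)$ up to a uniform error $O_P(T^{-1/4})$. Consequently $\|W-w\|_\infty=O_P(T^{-1/4})$. The last three coordinates of $\hat S$ are therefore $(V_w,\bar w,w_{N+1})+O_P(T^{-1/4}\log^2T)$.

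Summation by parts gives
$$\frac1{\sqrt N}\sum_t(w_t-\bar w)\hat\ell(e_t)=G-\frac1N\sum_t(\hat z+c'w_t)B^\ell(t/N).$$
Kolmogorov's inequality at $\gamma=1$, together with (7), shows that $\|B^\ell\|_\infty=O_P(T^{1/10}\log^2T)$. The jumps of $B^\ell$ are $O_P(T^{-2/5})$. The first component $\hat U$ of $\hat S$ thus satisfies
$$\hat U=\frac1{\sqrt N}\sum_t(w_t-\bar w)\hat\ell(e_t)+cV_w\hat J\iota+o_P(1).$$

By Taylor's formula,
$$\hat\ell(e_t)=\hat\ell(\varepsilon_{n+t})-c'w_t\,d(\varepsilon_{n+t})/\sqrt N+O_P(T^{-9/10}\log^4T).$$
Given the pilot, $w_t$ is predictable. Stopping when $|w_t|$ exceeds a large constant and computing martingale variances gives
$$\frac1N\sum_t(w_t-\bar w)w_t\,d(\varepsilon_{n+t})=V_w\bar d+O_P(T^{-1/3}),$$
$$\frac1{\sqrt N}\sum_t(w_t-\bar w)(\hat\ell-\ell_f)(\varepsilon_{n+t})=o_P(1).$$
In the second sum, $\hat\ell-\ell_f$ may first be centered, because the weights sum to zero. We conclude that
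$$\hat U=\frac1{\sqrt N}\sum_t(w_t-\bar w)\ell_f(\varepsilon_{n+t})+cV_w(\hat J\iota-\bar d)+o_P(1).$$

On $\hat\Gamma$, $|c|\,|\hat J\iota-\bar d|\le\delta^{-2}r=\alpha\delta^{-2}e^{-1/\delta}=o_P(1)$. Finally, $n/T\to0$ and $\hat\sigma_x\to\sigma_x$, so $\hat S=S_T+o_P(1)$. ∎

## B Proofs

**Proof of Proposition 3.1.** For $V>0$, the function (1) is a strictly concave quadratic in $(b,c,m)$. Thus $e^{L_J}$ is bounded and vanishes at infinity, locally uniformly in $(S,J)$.

*Step 1: ties have probability zero.* Write $K=kk'+\kappa\iota\iota'$, where $k_1>0$ and $\kappa\ge0$. Write $U=k\zeta+\iota\chi$. By (3), under $\mathbb P_0$ and given $W$, the variables $\zeta\sim\mathcal N(0,V)$ and $\chi\sim\mathcal N(I,\kappa V)$ are independent.

Decompose $W(s)=W^\circ(s)+\xi\sin2\pi s$, where $\xi$ is normal and independent of $W^\circ$. Then $(A,R)$ depends only on $W^\circ$, while $V$ is a nonconstant quadratic in $\xi$. So $V$ has a density given $(A,R)$. It follows that $(\zeta,V)$ has a density given $(A,R,\chi)$. This includes the case $\kappa=0$, where $\chi$ is a function of $(A,R)$.

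Fix $(A,R,\chi)$. Then $L_J$ depends on $(\zeta,V)$ only through $(k'\theta)\zeta-\frac12\theta'J\theta\,V$. Since $\theta'J\theta=(k'\theta)^2+(1+\kappa)c^2$, the map $\theta\mapsto(k'\theta,\theta'J\theta)$ is injective on $\mathbb R\times(-\infty,0]$.

Hence $p_1$ and $p_\Lambda$ are Laplace transforms in $(\zeta,V)$ of mutually singular measures, the first of which is nonzero. Both are finite on $\mathbb R\times(0,\infty)$. They are therefore distinct real-analytic functions and agree only on a null set. Thus $\mathbb P_0(p_1=p_\Lambda)=0$ for every finite $\Lambda$.

*Step 2: duality.* Let $|\Lambda|$ denote total mass, and put
$$\mathcal D(\Lambda,J)=\alpha|\Lambda|+\mathbb E_0^J(p_1-p_\Lambda)_+ .$$
Since $\mathcal D(0,J)=1$, it suffices to minimize over the vaguely compact set $\{|\Lambda|\le1/\alpha\}$. On this set, $p_\Lambda$ is jointly continuous in $(\Lambda,S,J)$ for $V>0$. Likewise, $p_1$ is continuous in $(S,J)$.

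Using (3), realize $S$ on one probability space as a continuous function of $J$. As $\mathbb E_0^Jp_1=1$, Scheffé's lemma shows that $p_1$ is $L^1$-continuous in $J$. The second term of $\mathcal D$ is therefore jointly continuous, and the first is lower semicontinuous. So a minimizer exists. Moreover, if $J_j\to J$, every vague limit of minimizers for $J_j$ is a minimizer for $J$.

Let $\Lambda_J$ be any minimizer, and write $\Lambda=\Lambda_J$. By Step 1 we may differentiate under the expectation. Adding mass at $(c,m)$ gives $\mathbb E_{0,c,m}\varphi_J^*\le\alpha$. Rescaling $\Lambda$ gives $\mathbb E_0\varphi_J^*p_\Lambda=\alpha|\Lambda|$, and hence $\mathbb E_0\varphi_J^*p_1=\mathcal D(\Lambda,J)$. Every $\mathbb D$-valid $\varphi$ satisfies
$$\mathbb E_0\varphi p_1\le\alpha|\Lambda|+\mathbb E_0\varphi(p_1-p_\Lambda)\le\mathcal D(\Lambda,J).$$
By Step 1, equality forces $\varphi=\varphi_J^*$ almost surely.

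*Step 3: regularity.* Let $(J_j,\epsilon_j)\to(J,0)$. Every subsequence has a further subsequence along which $\Lambda_{J_j}$ converges to a minimizer $\Lambda'$ for $J$. Almost surely under $\mathbb P_0^J$, we have $p_1\ne p_{\Lambda'}$ and $1\{p_1>p_{\Lambda'}\}=\varphi_J^*$. By joint continuity, $\sup_{|s-S|<\epsilon_j}|\varphi^*_{J_j}(s)-\varphi_J^*(S)|\to0$ almost surely along that subsequence. Dominated convergence completes the proof. ∎

**Proof of Theorem 3.1.** The test of Lemma A.1 is $\mathbb R$-valid in case (i), by (b). It is $\{0\}$-valid in case (ii), by (a). The bounds now follow from (c). ∎

**Proof of Lemma 4.1.** Let $\mathcal A:\ell_2\to L^2(f)$ map $u$ to $\langle u,\omega\rangle$. Its range is dense, by uniqueness of Fourier transforms. We have $\mathrm E\,\omega\omega'=\mathcal A^*\mathcal A$, and integration by parts gives $\sigma_i\mathrm E\,\partial_i\omega=\mathcal A^*\ell_{f,i}$.

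With $\lambda=n^{-1/5}$, the population version of $\hat\ell_i$ is therefore
$$\ell_{i,\lambda}=\mathcal A\mathcal A^*(\mathcal A\mathcal A^*+\lambda)^{-1}\ell_{f,i}.$$
By the spectral theorem, it converges to $\ell_{f,i}$ in $L^2(f)$.

The pilot averages $\mathrm E_n\omega\omega'$ and $\mathrm E_n\partial_i\omega$ have errors $O_P(n^{-1/2})$, in Hilbert–Schmidt and $\ell_2$ norm respectively. The resolvent identity then gives
$$\|(\sigma_i/\hat\sigma_i)\hat\ell_i-\ell_{i,\lambda}\|_\infty=O_P(\lambda^{-2}n^{-1/2})=o_P(1).$$
Thus $\hat\ell-\ell_f\to0$ in probability in $L^2(f)$. By Markov's inequality, the same holds in $L^2$ of the pilot distribution. This yields $\hat J\to J_f$. Finally, the coefficient vector of $\hat\ell_i$ has norm at most $\hat\sigma_i/\lambda=O_P(T^{1/10})$, which gives the supremum bounds. ∎

**Proof of Theorem 4.1.** For (i) and (ii), let $\beta=0$ and let $\gamma\in\Gamma_T$ be the true root. Then $\varphi_T\le\varphi_{T,\gamma}$, and the $e_t$ are i.i.d. and independent of the pilot. In Steps 1–3 we condition on the pilot.

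*Step 1: permutation.* The quantities $\delta$, $\hat z$, $\bar g$ and $a$ are symmetric functions of the residuals. The permutation mean of $H$ is at most $(N+1)/(6N)\le1$. Condition on the unordered residuals and apply Markov's inequality to $H$. This gives
$$\mathrm E\varphi_{T,\gamma}\le\mathrm E\,\mathfrak b,\qquad\mathfrak b=(1-8\delta)\bar g+2\alpha\delta\le1 .$$

*Step 2: conditioning on the largest residual.* Order the residuals by $|v_t|^2+|d_t|^2$, breaking ties with independent uniforms. Condition on the index, the value and the tie-breaker of the largest one. Then $M$ and $\rho$ are fixed. The other $N-1$ residuals are i.i.d. with a law $Q$ under which $1+|v|^2+|d|^2\le M^2$. Put
$$D=|\mathrm E_Qq|,\qquad r_0=D+\rho,\qquad r_*=\alpha e^{-8}.$$

If $\rho\ge r_*$, then $\delta=1/8$ and $\mathfrak b=\alpha/4$. Assume from now on that $\rho<r_*$.

Up to a constant, $q$ equals $(v,vv',d)$. The squared norm of this vector is at most $M^4$, and also at most $M^2(1+|v|^2)$. Furthermore, $\mathrm E_Q|v|^2\le\operatorname{tr}\Sigma_{\hat J}+\sqrt3D$ and $\operatorname{tr}\Sigma_{\hat J}\ge1$. Hence
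$$\mathrm E|\bar q-\mathrm E_Qq|^2\le\frac{4M^4}{N^2}+\frac{M^2(1+\operatorname{tr}\Sigma_{\hat J}+\sqrt3D)}N\le2\rho^4(1+D).$$
Since $r_0^2\ge\rho^2(1+D)$, Chebyshev's inequality gives
$$\mathrm P(|r-r_0|>r_0/2)\le8\rho^2.\tag{8}$$

If $r_0\ge2r_*$, then $\delta=1/8$ outside the event in (8). In that case $\mathrm E\,\mathfrak b\le\alpha/4+8\rho^2\le\alpha$.

*Step 3: the case $r_0<2r_*$.* Put $\delta_0=1/\max\{8,\log(\alpha/r_0)\}$. Then
$$r_0\le2\alpha e^{-1/\delta_0}\le16e^{-8}\alpha\delta_0\le\alpha\delta_0/100 .$$
Outside the event in (8), $|1/\delta-1/\delta_0|\le\log2$. So $0.9\delta_0\le\delta\le1.1\delta_0$, and
$$\mathfrak b\le(1-7\delta_0)\bar g+2.2\,\alpha\delta_0 .$$

Let $m$ be the conditional mean of $\hat z$. Then $\hat z-m$ is a sum of independent centered variables $X_i$ with $|X_i|\le2M/\sqrt N\le\sqrt2\rho^2$. Its variance $s_0^2$ satisfies
$$|s_0^2-1|\le D+D^2+(1+D)/N\le2r_0 .$$

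Goldstein (2010) proves that the Wasserstein distance between $\sum_iX_i$ and $\mathcal N(0,s_0^2)$ is at most $\sum_i\mathrm E|X_i|^3/s_0^2$. Here this is at most $\sqrt2\rho^2$. As a function of $\hat z$, $\bar g$ is $1/(2\rho)$-Lipschitz. By Pinsker's inequality, $\mathcal N(m,s_0^2)$ and $\mathcal N(m,1)$ are within $r_0$ in total variation. Therefore
$$\mathrm E\,\bar g\le\sup_{|u|\le\rho}\mathbb E\,g_{c,\hat J}(m+u+\xi)+2r_0 .$$

By (4), the supremum is at most $\alpha$ if $\mathbb D=\mathbb R$. If $\mathbb D=\{0\}$, it is at most $\alpha+\min\{1,|m|\}+\rho$. For $\mathbb D=\mathbb R$ we obtain
$$\mathrm E\,\mathfrak b\le\alpha-4.8\,\alpha\delta_0+3r_0+8\rho^2\le\alpha .$$
This proves (i). For $\mathbb D=\{0\}$, the same computation gives $\mathrm E\,\mathfrak b\le\alpha+\min\{1,|m|\}$.

*Step 4: proof of (ii).* It remains to show that $m1\{r_0<2r_*\}\to0$ in probability, uniformly in $\gamma\in\Gamma_T$ and $P\in\mathcal P$.

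Put $u=\varepsilon^x/\sigma_x$. Let $\kappa(p)$ be the supremum of $\mathrm E[u^2;F]$ over $P\in\mathcal P$ and over events $F$ of probability at most $p$. By uniform integrability, $\kappa(p)\to0$ as $p\to0$.

Now let $p$ be the conditional probability that a fresh residual, with its own tie-breaker, exceeds the largest one. Unconditionally, $p$ is distributed as the minimum of $N$ uniforms. Since $\mathrm Eu=0$ and $\mathrm Eu^2=1$,
$$|\mathrm E_Qu|\le\frac{\sqrt{p\,\kappa(p)}}{1-p},\qquad\mathrm E_Qu^2\ge1-\kappa(p).$$
On the event $r_0<2r_*$ we also have $(\sigma_x/\hat\sigma_x)^2\,\mathrm E_Qu^2\le1+D\le2$. On that event, therefore,
$$|m|\le\Big(\frac2{1-\kappa(p)}\Big)^{1/2}\Big(\frac{\max_t|u_t|}{\sqrt N}+\frac{\sqrt{Np\,\kappa(p)}}{1-p}\Big).$$
The right side tends to zero in probability uniformly, by uniform integrability and because $\mathrm E\,Np\le1$. This proves (ii).

*Step 5: proof of (iii).* Work under $\mathrm P_0$, and write $J=J_f$. Outside $\hat\Gamma$, $\varphi_{T,\gamma}=1$. By Lemmas A.2 and A.3, with probability tending to one, $\hat\Gamma$ is nonempty and, on all of it,
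$$a\le\bar g+C\delta^{-C}e^{-1/(24\delta)}\le\bar g+\alpha\delta .$$
The minimum in (5) is then at least $1-8\delta$. By the definition of $\varphi^\delta$, it follows that on $\hat\Gamma$
$$(1-8\delta)\inf_{|s-\hat S|<\delta}\varphi_{\hat J}(s)\le\varphi_{T,\gamma}\le\varphi_{\hat J}(\hat S).$$

Let $S_T'$ be the analogue of $S_T$ built from $\varepsilon_{n+1},\dots,\varepsilon_T$ alone. It is independent of the pilot, and $S_T'=S_T+o_P(1)$. On an enlarged probability space, couple it with a variable $S\sim\mathbb P_0^J$ that is independent of the pilot and satisfies $S_T'-S=o_P(1)$.

By Lemma A.3, for every fixed $\epsilon>0$,
$$|\varphi_T-\varphi_J(S)|\le\sup_{|s-S|<\epsilon}|\varphi_{\hat J}(s)-\varphi_J(S)|+o_P(1).$$
Condition on the pilot, and apply Lemma 4.1 and Definition 1. This gives $\varphi_T-\varphi_J(S)=o_P(1)$.

Thus $(\varphi_T,S_T)\Rightarrow(\varphi_J(S),S)$. In the proof of Lemma A.1 we therefore have $\psi(S,Y)=\varphi_J(S)$, whichever subsequence is chosen. Statement (iii) now follows from (6). ∎

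**Proof of Proposition 5.1.** Let $\varphi^*$ be the optimal test for $\mathbb D=\{0\}$. By Proposition 3.1, $\Pi_{\mathbb R}=\Pi_0$ if and only if $\varphi^*$ is $\mathbb R$-valid.

(i) Put $c_0=-1$ and $\theta_0=(0,c_0)'$. Realize the laws $\mathbb P_{0,c_0,m}$ on one probability space and let $m\to\infty$. Almost surely, $W(s)/m\to1-e^{-s}$ uniformly. Let $a_0>0$ and $v_0>0$ be the mean and variance of this function on $[0,1]$. Then
$$A/m\to a_0,\qquad V/m^2\to v_0,\qquad R/m\to1+c_0a_0,\qquad U/m^2\to v_0J\theta_0 .$$
The coefficients of the quadratic $\theta\mapsto m^{-2}L_J(b,c,0;S)$ thus converge to those of $\text{const}-F(\theta)/2$, where
$$F(\theta)=v_0(\theta-\theta_0)'J(\theta-\theta_0)+\big(1-(c-c_0)a_0\big)^2 .$$

On $c\le0$, $F(0,c)$ is minimized at
$$c^*=\min\{0,\ c_0+a_0/(v_0J_{xx}+a_0^2)\}>c_0 .$$
Moreover, $\partial_bF(0,c^*)=2v_0J_{yx}(c^*-c_0)$. So $F(b,c^*)<F(0,c^*)$ for all small $b$ with $bJ_{yx}<0$. By the support assumption, there is a bounded set $O$ with $\Lambda_1(O)>0$ and $\sup_OF<F(0,c^*)$.

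Now use the bounds
$$p_1\ge\Lambda_1(O)\inf_Oe^{L_J(b,c,0)},\qquad p_{\Lambda_J}\le|\Lambda_J|\sup_{c\le0}e^{L_J(0,c,0)}.$$
They give $p_1/p_{\Lambda_J}\to\infty$ almost surely. Hence $\mathbb E_{0,c_0,m}\varphi^*\to1$, and $\Pi_{\mathbb R}<\Pi_0$.

For a sequence of tests as in the statement, apply Lemma A.1 to an arbitrary subsequence. By (a), (c) and uniqueness, the resulting test is $\varphi^*$. By (b), the size has upper limit one along that subsequence. Hence the size tends to one.

(ii) Put $\tilde b=b\sqrt{J_{yy}}$. The Neyman–Pearson test rejects when $b(U_1-cJ_{yx}V)-\tilde b^2V/2>\kappa$, for some constant $\kappa$. By (3), its rejection probabilities under $(0,c,m)$ and under $(b,c,0)$ are, respectively,
$$\mathbb E_{0,c,m}\Phi\Big(-\frac\kappa{\tilde b\sqrt V}-\frac{\tilde b\sqrt V}2\Big)\qquad\text{and}\qquad\mathbb E_{0,c,0}\Phi\Big(-\frac\kappa{\tilde b\sqrt V}+\frac{\tilde b\sqrt V}2\Big).$$

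If $\kappa>0$, these sum to less than one at $m=0$. So $\Pi_0\ge1-\alpha$ implies $\kappa\le0$, and the first integrand is then decreasing in $V$. Anderson's (1955) inequality states that shifting a centered Gaussian law cannot increase the probability of a symmetric convex set. It shows that $V$ is stochastically smallest at $m=0$. Thus $\varphi^*$ is $\mathbb R$-valid.

As $b\to0$, $\kappa/\tilde b$ converges to the upper $\alpha$-quantile $k_\alpha$ of $\sqrt V\xi$ under $\mathbb P_{0,c,0}$, where $\xi$ is an independent standard normal. The null rejection probability at drift $m$ therefore converges to $\mathbb E_{0,c,m}\Phi(-k_\alpha/\sqrt V)$. This limit tends to $1/2>\alpha$ as $m\to\infty$. Hence $\varphi^*$ is not $\mathbb R$-valid for small $b$. ∎

**Proof of Proposition 5.2.** Write $J=J_f$, and let $u$ be the vector of centered and standardized innovations. Since $\mathrm E\,\ell_fu'=\mathrm{Id}$,
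$$\Delta:=J-J_0=\operatorname{Var}(\ell_f-J_0u)\succeq0 .$$
Under the stated condition, $\Delta$ is positive definite.

Let $S^0\sim\mathbb P_0^{J_0}$. Obtain $S$ from $S^0$ by adding $(V\Delta)^{1/2}\xi$ to its component $U$, where $\xi$ is an independent standard normal vector. By (3), $S\sim\mathbb P_0^J$. By (1), for all $(b,c,m)$,
$$\mathbb E\big[e^{L_J(b,c,m;S)}\mid S^0\big]=e^{L_{J_0}(b,c,m;S^0)}.$$
Hence the test $\mathbb E[\varphi^*_{J_0}(S^0)\mid S]$ has, in the experiment indexed by $J$, the same power function as $\varphi^*_{J_0}$ has in the experiment indexed by $J_0$. This proves the weak inequality.

Suppose equality holds. By uniqueness, this conditional expectation equals the indicator $\varphi_J^*(S)$. So $\varphi^*_{J_0}(S^0)=\varphi_J^*(S)$ almost surely.

If $\Delta$ is positive definite, then $U$ has a positive density on $\mathbb R^2$ given $S^0$. The function $p_1$ is unbounded in $U_1$, while $p_{\Lambda_J}$ does not depend on $U_1$. Thus $\varphi_J^*(S)=1$ with positive conditional probability given $S^0$. This forces $\varphi^*_{J_0}=1$ almost surely, which contradicts $\alpha<1$. ∎
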